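# A Sharp $n^{4/5}$ Threshold for Support-Boundary Integrals under Nondegenerate Exchangeable Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poisson process of intensity $n$ is observed above a step function with $K$ known, equal bins. For regular product priors on the heights, the posterior of the integral is known to match its gamma reference law when $K=o(n^{2/3})$. We ask how far dependence among the heights can move this threshold. Adding one shared location parameter to a smooth positive product prior extends the range to $K=o(n^{4/5})$, uniformly over bounded heights. No fixed infinitely exchangeable prior has a larger range uniformly over bounded data. If the prior is nondegenerate, meaning that its conditional densities obey local upper and lower bounds, the failure also occurs under a bounded truth. For $n^{4/5}\ll K\ll n/\log n$, at one of the intensities $n$ and $2n$, its posterior is then displaced by at least a constant times $(K/n)^3$, and equal-tailed credible intervals have vanishing coverage. The shared-location prior attains this order of error. We also characterize the joint priors whose posterior mean makes the $K/n$ correction exactly.

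## 1 Experiment, prior work and main results

Divide $[0,1]$ into $K$ equal bins and let $f_a$ take the value $a_j$ on bin $j$. The data form a Poisson process with intensity $n\mathbf 1\{y\ge f_a(x)\}$, where $n>0$. Put $\varepsilon=K/n$ and let $m_j$ be the lowest ordinate in bin $j$. Under a true vector $a^0$, the excesses $m_j-a_j^0$ are independent with density

$$k(y)=\varepsilon^{-1}e^{-y/\varepsilon}\mathbf 1\{y\ge0\}.$$

A prior $\Pi$ on $\mathbb R^K$ has posterior $\Pi_m(da)\propto\prod_jk(m_j-a_j)\,\Pi(da)$ whenever the normalizer is positive.

Our target is $\theta=\int f_a=K^{-1}\sum_ja_j$, with true value $\theta_0$. Set

$$\hat\theta=\frac1K\sum_jm_j,\qquad Y_j=\frac{m_j-a_j}{\varepsilon},\qquad T=\sum_jY_j=n(\hat\theta-\theta).$$

The sampling law of $T_0=n(\hat\theta-\theta_0)$ is $\mathrm{Gamma}(K,1)$. Hence $\tilde\theta=\hat\theta-K/n$ is unbiased, with standard deviation $\sqrt K/n$, for every $K$. The reference law $Q_m^\theta$ is the law of $\theta$ obtained by giving $T$ the same gamma distribution. We study

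$$D(m)=d_{\rm TV}(\Pi_m^\theta,Q_m^\theta),\qquad d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|.$$

The reference law and its use for credible intervals come from Reiß and Schmidt-Hieber [2]. For a product prior with a positive Lipschitz density, they proved the approximation when $K=o((n/\log n)^{1/2})$. Ferudun [1] reached $K=o(n^{2/3})$ and showed that a Laplace prior fails at that scale. To our knowledge, this is the widest range established for one proper prior and all bounded truths. Its proof factorizes the posterior over the bins, and shared hyperparameters are left outside its scope.

We ask for the widest range that any exchangeable prior can achieve. A single hyperparameter already improves the exponent.

**Theorem 1.** *Let $g$ be a positive probability density with Lipschitz derivative. Let $h$ be a positive $C^1$ probability density with $h'\in L^1$. Use the prior*

$$\mu\sim h,\qquad a_1-\mu,\dots,a_K-\mu\ \text{ independent with density } g \text{ given }\mu. \tag{1}$$

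*For every $R<\infty$ there is $C$ such that, for all $1\le K\le n$ and $m\in[-R,R]^K$,*

$$D(m)\le C\Big(\frac{K^{5/2}}{n^2}+\frac Kn\Big),\qquad \int|\theta-\tilde\theta|\,d\Pi_m\le C\Big(\frac{\sqrt K}{n}+\frac{K^3}{n^3}\Big). \tag{2}$$

Gaussian, logistic and Student densities are admissible for both $g$ and $h$. Corollary 5 deduces asymptotically exact coverage for $K=o(n^{4/5})$, and Theorem 6 describes the critical scale.

Our main result is the converse. By an *exchangeable prior* we mean the law of the first $K$ terms of a fixed infinite exchangeable sequence. By de Finetti's theorem it equals $\int G^{\otimes K}H(dG)$, where $H$ is a probability law on probability measures that depends on neither $n$ nor $K$.

Call the prior *nondegenerate* if for every $R\ge1$ there is $C_R$ with the following property: $H$-almost every $G$ with $G([-R,R])\ge1/R$ has, on $[-R,R]$, a density with values in $[1/C_R,C_R]$. No smoothness is required.

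Product priors with positive continuous densities are nondegenerate. So is the prior with $G=P*g$, where $P$ is any random probability measure and $g$ is a fixed bounded, positive, continuous density. Indeed, $G([-R,R])\ge1/R$ forces $P$ to give mass at least $1/(2R)$ to a fixed compact set. This covers (1), Dirichlet process mixtures with such a kernel, and normal hierarchical priors whose variance is bounded away from zero.

**Theorem 2.** *For every exchangeable prior there are $R<\infty$ and $c>0$ with the following property. Let $n\to\infty$ along a sequence on which*

$$\liminf K/n^{4/5}>0,\qquad K\log n=o(n).$$

*For each term one can choose $n'\in\{n,2n\}$ so that the following hold in the experiment with $K$ bins and intensity $n'$.*

*(a) There are data $m\in[-R,R]^K$, with well-defined posterior, such that $\liminf D(m)>0$. If $K/n^{4/5}\to\infty$, they can be chosen so that $D(m)\to1$.*

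*(b) If the prior is nondegenerate, there are truths $a^0\in[-R,R]^K$ such that $\liminf\mathbb E_{a^0}D(m)>0$. If also $K/n^{4/5}\to\infty$, there are such truths and signs $s\in\{-1,1\}$ with $\mathbb E_{a^0}D(m)\to1$ and*

$$\mathbb E_{a^0}\,\Pi_m\big\{s(\theta_0-\theta)\ge c\,(K/n)^3\big\}\longrightarrow1. \tag{3}$$

*In that case equal-tailed credible intervals of any fixed level in $(0,1)$ have coverage tending to zero.*

A range $K\le\eta n^{4/5}$ that contains $(K,n)$ also contains $(K,2n)$. Thus no nondegenerate exchangeable prior gives the approximation for all bounded truths throughout such a range, however small $\eta>0$ is. The two intensities serve to exclude a cancellation between first- and second-order effects of the prior. Section 7 exhibits an exact cancellation of this kind.

The bound $R$ must depend on the prior, since a prior can be flat on any prescribed interval. A uniform prior is used in this way, with $K$ up to $n/\log n$, in [2, Theorem 4.4 of the arXiv version].

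The idea behind (1) has precedents in regular semiparametric models. Stability of the prior under a shift in a least favourable direction is the central condition of Castillo and Rousseau [3]. Priors designed to provide it appear in [4, 5], and Rosa [6] develops a differential form of the condition. Negative results for whole classes of priors appear in Ritov et al. [7]. Closest in spirit is Finocchio and Schmidt-Hieber [8], where i.i.d. priors give an inconsistent posterior for a Gaussian variance and a hierarchical prior restores consistency. Theorems 1 and 2 determine how much such a repair can achieve in the boundary experiment.

## 2 A radial-score estimate

Write $\gamma_\kappa$ for the $\mathrm{Gamma}(\kappa,1)$ density. We start with a weighted Poincaré inequality of a standard kind.

**Lemma 3.** *Let $\kappa\ge1$ and let $T$ have density $\rho\gamma_\kappa$, with $\rho$ locally absolutely continuous on $(0,\infty)$. If $\int t|\rho'(t)|\gamma_\kappa(t)\,dt\le\delta$, then*

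$$d_{\rm TV}\big(\mathcal L(T),\mathrm{Gamma}(\kappa,1)\big)\le3\delta/\sqrt\kappa,\qquad \mathbb E|T-\kappa|\le\sqrt\kappa+4\delta.$$

*Proof.* Let $I_x=(x,\infty)$ for $x\ge\kappa$ and $I_x=(0,x)$ for $x<\kappa$. For any function $u\ge0$, Fubini's theorem gives

$$\int|\rho-\rho(\kappa)|\,u\gamma_\kappa\le\int_0^\infty|\rho'(x)|\Big(\int_{I_x}u\gamma_\kappa\Big)dx. \tag{4}$$

Since $(t\gamma_\kappa)'=(\kappa-t)\gamma_\kappa$, we have $\int_{I_x}|t-\kappa|\gamma_\kappa(t)\,dt=x\gamma_\kappa(x)$. So the left side of (4) is at most $\delta$ for $u(t)=|t-\kappa|$.

The conditional mean of $|t-\kappa|$ on $I_x$ increases as $x$ moves away from $\kappa$. It is therefore at least $\kappa\gamma_\kappa(\kappa)$, which is at least $\sqrt\kappa/3$ by Stirling's bound. Hence $\int_{I_x}\gamma_\kappa\le3x\gamma_\kappa(x)/\sqrt\kappa$, and the left side of (4) is at most $3\delta/\sqrt\kappa$ for $u=1$. In particular $|\rho(\kappa)-1|\le3\delta/\sqrt\kappa$. Both claims follow by the triangle inequality. $\square$

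Now take the prior (1), and let $L_g$ be the Lipschitz constant of $g'$. Minimizing over $u$ in $0\le g(x)+ug'(x)+L_gu^2/2$ gives the classical inequality

$$g'^2\le2L_g\,g. \tag{5}$$

Thus $\sqrt g$ is Lipschitz and square integrable. It follows that $g$ and $g'$ are bounded and vanish at infinity.

Write $\mathbb E_m$ for expectation under the posterior of $(Y,\mu)$. Its density is proportional to

$$e^{-T}h(\mu)\prod_jg(m_j-\mu-\varepsilon Y_j),\qquad Y\ge0. \tag{6}$$

Put $\bar Y=T/K$, $S_j=(g'/g)(m_j-\mu-\varepsilon Y_j)$ and

$$W=-\varepsilon\sum_j(Y_j-\bar Y)S_j-\varepsilon\bar Y\,\frac{h'}{h}(\mu). \tag{7}$$

**Proposition 4.** *For every $m$ and $\kappa\ge1$, Lemma 3 applies to the posterior law of $T$ with $\delta=\mathbb E_m|W-(\kappa-K)|$.*

*Proof.* Substitute $Y=TU$, with $U$ in the unit simplex, and $\mu=v-\varepsilon T/K$. The density of $T$ relative to $\gamma_K$ is

$$\rho(t)\propto\iint h\Big(v-\frac{\varepsilon t}K\Big)\prod_jg\Big(m_j-v-\varepsilon t\Big(u_j-\frac1K\Big)\Big)\,du\,dv,$$

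where $du$ is the uniform law on the simplex. This function is locally absolutely continuous, because $g,g'$ are bounded and $h,h'$ are integrable. Applying $t\partial_t$ to the logarithm of the integrand gives (7). Hence $t\rho'(t)/\rho(t)=\mathbb E_m(W\mid T=t)$ almost everywhere. The density relative to $\gamma_\kappa$ is proportional to $t^{K-\kappa}\rho(t)$, and Jensen's inequality completes the proof. $\square$

The shared location has replaced $Y_j$ by the centred variable $Y_j-\bar Y$ in (7). This centring gains a factor $\varepsilon$.

## 3 Localization and credible intervals

*Proof of Theorem 1.* Constants depend only on $g,h,R$. Define

$$p(x)=\int_0^\infty g(x-\varepsilon y)e^{-y}dy,\qquad q(x)=\sup_{0<\varepsilon\le1}\int_0^\infty(g+|g'|)(x-\varepsilon y)e^{-y/2}dy.$$

On each compact set, $p$ has a positive lower bound that is uniform in $\varepsilon\le1$. Let $c_1$ be such a bound on $[-R-1,R+1]$. The integral of (6) is then at least $c_1^K\int_{-1}^1h$.

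Since $q$ vanishes at infinity, there is a compact interval $J$ such that $q(x-\mu)\le c_1/2$ whenever $|x|\le R$ and $\mu\notin J$. Using $|Y_j-\bar Y|\le T$ and $Te^{-T}\le e^{-T/2}$, we bound the product of $|W|$ and (6) by

$$\varepsilon\,(Kh+|h'|)(\mu)\prod_j(g+|g'|)(m_j-\mu-\varepsilon Y_j)\,e^{-Y_j/2}.$$

Together with $p\le q$, this gives

$$\Pi_m(\mu\notin J)\le C2^{-K},\qquad\mathbb E_m\big(|W|\mathbf 1\{\mu\notin J\}\big)\le C\varepsilon K2^{-K}. \tag{8}$$

Now condition on $\mu\in J$ and set $x_j=m_j-\mu$. The $Y_j$ are independent with densities $e^{-y}g(x_j-\varepsilon y)/p(x_j)$, and the denominators are bounded below. By (5), the variables $Y_j$, $S_j$ and $(Y_j-1)S_j$ have bounded second moments. The identity $\int_0^\infty(y-1)e^{-y}f(y)\,dy=\int_0^\infty ye^{-y}f'(y)\,dy$ yields

$$
\begin{aligned}
\mathbb E_m(Y_j-1\mid\mu)&=-\frac{\varepsilon}{p(x_j)}\int_0^\infty ye^{-y}g'(x_j-\varepsilon y)\,dy,\\
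\mathbb E_m\big((Y_j-1)S_j\mid\mu\big)&=-\frac{\varepsilon}{p(x_j)}\int_0^\infty ye^{-y}g''(x_j-\varepsilon y)\,dy.
\end{aligned}\tag{9}
$$

Both are $O(\varepsilon)$. Decompose

$$W=-\varepsilon\sum_j(Y_j-1)S_j+\varepsilon(\bar Y-1)\sum_jS_j-\varepsilon\bar Y\,\frac{h'}h(\mu). \tag{10}$$

The first term has conditional mean $O(K\varepsilon^2)$ and standard deviation $O(\sqrt K\varepsilon)$. In the second, the conditional $L^2$ norms of $\bar Y-1$ and $\sum_jS_j$ are $O(\varepsilon+K^{-1/2})$ and $O(K)$. The third has $L^1$ norm $O(\varepsilon)$. With Cauchy–Schwarz and (8), we obtain

$$\mathbb E_m|W|\le C\big(K\varepsilon^2+\sqrt K\,\varepsilon\big).$$

Apply Proposition 4 with $\kappa=K$, and recall that $\tilde\theta-\theta=(T-K)/n$. $\square$

**Corollary 5.** *Use the prior of Theorem 1 and let $n\to\infty$. The following hold uniformly over $\|a^0\|_\infty\le R$, for each fixed $R$.*

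*(a) If $K=o(n^{4/5})$, then $\mathbb E_{a^0}D(m)\to0$, and the coverage of the equal-tailed interval of posterior mass $1-\alpha$ tends to $1-\alpha$.*

*(b) If $K\log n=o(n)$ and $M_n\to\infty$, then*

$$\mathbb E_{a^0}\Pi_m\Big\{|\theta-\theta_0|>M_n\Big(\frac{\sqrt K}n+\frac{K^3}{n^3}\Big)\Big\}\to0.$$

*Proof.* In both cases $\mathbb P_{a^0}(\|m\|_\infty>R+1)\le Ke^{-n/K}\to0$, so (2) applies with probability tending to one. This proves the first claim of (a). With Markov's inequality and $\mathbb E_{a^0}|\tilde\theta-\theta_0|\le\sqrt K/n$, it also proves (b).

The posterior density of $T$ is positive on $(0,\infty)$. The interval therefore covers $\theta_0$ exactly when $V=\Pi_m(T\le T_0)$ lies in $[\alpha/2,1-\alpha/2]$. Finally, $V$ is within $D(m)$ of $\int_0^{T_0}\gamma_K$, which is uniformly distributed. $\square$

By (3), the term $(K/n)^3$ in (b) cannot be reduced in order throughout this range by any nondegenerate exchangeable prior. The estimator $\tilde\theta$ has no such term.

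## 4 The posterior at the critical scale

**Theorem 6.** *In Theorem 1, assume also that $g\in C^2$, and let $n\to\infty$ with $K^5/n^4\to\tau\in(0,\infty)$. Suppose the true heights are uniformly bounded and their empirical distribution converges weakly to $F$. Suppose $\mu\mapsto\int\log g(a-\mu)F(da)$ has a unique maximizer $\mu_*$, and put*

$$\beta=\int\frac{g''}{g}(a-\mu_*)\,F(da).$$

*Then, in sampling probability,*

$$d_{\rm TV}\Big(\Pi_m^\theta,\ N\Big(\tilde\theta-\beta\frac{K^3}{n^3},\frac K{n^2}\Big)\Big)\to0,\qquad D(m)\to2\Phi\big(|\beta|\sqrt\tau/2\big)-1.$$

*The coverage of the equal-tailed interval of mass $1-\alpha$ tends to $\Phi(\beta\sqrt\tau+z)-\Phi(\beta\sqrt\tau-z)$, where $z=\Phi^{-1}(1-\alpha/2)$.*

*Proof.* Here $\varepsilon\log K\to0$, $\sqrt K\varepsilon\to\infty$ and $\sqrt K\varepsilon^2\to\sqrt\tau$. With probability at least $1-1/K$ we have $\max_j|m_j-a_j^0|\le2\varepsilon\log K$. Fix any sequence of such data. Their empirical distributions converge to $F$.

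Enlarge $J$ so that $\mu_*$ is an interior point. Uniformly on $J$,

$$K^{-1}\sum_j\log p(m_j-\mu)\to\int\log g(a-\mu)\,F(da).$$

Together with (8), this shows that the posterior of $\mu$ concentrates at $\mu_*$.

Divide (10) by $K\varepsilon^2$ and condition on $\mu$. The following estimates are uniform on $J$. By (9), the first term converges in $L^2$ to $\int(g''/g)(a-\mu)F(da)$. By Cauchy–Schwarz, the second has $L^1$ norm at most

$$C\Big\|K^{-1}\sum_jS_j\Big\|_{L^2}=C\Big|\int\frac{g'}g(a-\mu)\,F(da)\Big|+o(1).$$

The last integral is continuous in $\mu$ and vanishes at $\mu_*$. The third term tends to zero in $L^1$. Using (8) again, we conclude that $\mathbb E_m|W-\beta K\varepsilon^2|=o(K\varepsilon^2)=o(\sqrt K)$.

Proposition 4 with $\kappa=K+\beta K\varepsilon^2$ shows that the posterior of $T$ is within $o(1)$ of $\mathrm{Gamma}(\kappa,1)$. By the local limit theorem for gamma densities, the posterior of $(T-K)/\sqrt K$ converges in total variation to $N(\beta\sqrt\tau,1)$, while its reference law converges to $N(0,1)$. This gives both distances. For coverage, note that

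$$\Pi_m(T\le T_0)=\Phi\big((T_0-K)/\sqrt K-\beta\sqrt\tau\big)+o_P(1),$$

and that $(T_0-K)/\sqrt K$ is asymptotically standard normal. $\square$

For $g=N(0,\sigma^2)$ one finds $\beta=(\operatorname{Var}F-\sigma^2)/\sigma^4$. The remaining bias thus measures a mismatch in spread, which suggests adding further hyperparameters. The next two sections show that, within the nondegenerate class, this cannot succeed for all bounded truths.

## 5 A tilt that preserves the posterior

The posterior of a general exchangeable prior has no usable closed form. We will instead reweight the law of the data, which leaves the posterior unchanged, and evaluate $T$ under the reweighted joint law.

Write $G(\nu)=\int\nu\,dG$ and $p_G=G*k$. For a positive function $\nu\in C^3$ that is bounded together with its first three derivatives, define

$$H^\nu(dG)\propto G(\nu)^KH(dG),\qquad A=\frac{G(\nu')}{G(\nu)},\qquad B=\frac{G(\nu'')}{G(\nu)}.$$

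These objects do not depend on the intensity.

**Lemma 7.** *Suppose $w=\nu-\varepsilon\nu'>0$. Under $\mathbb P^\nu$, draw $G\sim H^\nu$ and then independent pairs $(a_j,m_j)$, $j\le K$, from*

$$G(da)\,k(x-a)\,w(x)\,dx\,/\,G(\nu). \tag{11}$$

*This is a probability law, and it has the following properties.*

*(i) The conditional law of $a$ given $m$ is the original posterior $\Pi_m$.*

*(ii) The variables $Y_j=(m_j-a_j)/\varepsilon$ satisfy*

$$\big|\mathbb E^\nu(Y_j\mid G)-1-\varepsilon A-\varepsilon^2B\big|\le\frac{\varepsilon^3\|\nu'''\|_\infty}{G(\nu)},\qquad\mathbb E^\nu(Y_j^2\mid G)\le\frac{2\|\nu\|_\infty}{G(\nu)}.$$

*(iii) Given $G$, each $m_j$ has density $p_Gw/G(\nu)=\Xi_G*k$, where $\Xi_G$ is the signed measure of total mass one*

$$\Xi_G(dx)=\frac{w(x)\,G(dx)+\varepsilon w'(x)p_G(x)\,dx}{G(\nu)}. \tag{12}$$

*Proof.* We have $e^{-y}w(a+\varepsilon y)=-\partial_y\{e^{-y}\nu(a+\varepsilon y)\}$. Its integrals over $y\ge0$ against $1$, $y$ and $y^2$ are therefore

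$$\nu(a),\qquad\int_0^\infty e^{-y}\nu(a+\varepsilon y)\,dy,\qquad2\int_0^\infty ye^{-y}\nu(a+\varepsilon y)\,dy.$$

The first shows that (11) has mass one. The others give (ii) by Taylor's formula.

The factors $G(\nu)^K$ cancel in the joint law of $(a,m)$, which is proportional to $\Pi(da)\prod_jk(m_j-a_j)w(m_j)\,dm$. This proves (i).

For (iii), the function $\varepsilon e^{x/\varepsilon}p_G(x)$ is the distribution function of $e^{x/\varepsilon}G(dx)$. The product rule gives

$$d\big(\varepsilon e^{x/\varepsilon}p_G(x)w(x)\big)=G(\nu)\,e^{x/\varepsilon}\,\Xi_G(dx).$$

Integration from $-\infty$ proves the convolution identity, which also determines the total mass. $\square$

The next lemma shows that $B$ can be made negative for every $H$. The reason is that heat flow drives the density of every probability measure uniformly to zero. Write $\|f\|_{C^2}=\max_{i\le2}\|f^{(i)}\|_\infty$.

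**Lemma 8.** *For every $H$ there are a nonnegative $\psi\in C_c^\infty(\mathbb R)$ and positive constants $b,c_0,c_2,\delta,C$ such that the following holds. If $\nu$ is as above and $\|\nu-\psi\|_{C^2}\le\delta$, then*

$$\mathcal G=\{G:\ G(\nu)\ge c_0,\ |B+b|\le b/10\}$$

*has $H^\nu$-probability at least $1-Ce^{-c_2K}$.*

*Proof.* Let $\phi_t$ be the $N(0,t)$ density, and let $M(t)$ be the $H$-essential supremum of $G(\phi_t)$. Then $0<M(t)\le(2\pi t)^{-1/2}$ and $|M(t)-M(t')|\le\|\phi_t-\phi_{t'}\|_\infty$. So $M$ is positive, locally Lipschitz and tends to zero. Fix a point $t$ where it is differentiable with $M'(t)<0$, and set

$$b=-2M'(t)/M(t),\qquad c_0=M(t)/2.$$

For small $\eta>0$, let $\mathcal N=\{G:G(\phi_t)\ge M(t)-\eta^2\}$. Since $\partial_t\phi_t=\phi_t''/2$, almost every $G\in\mathcal N$ satisfies, for both signs,

$$\pm\frac\eta2G(\phi_t'')\le G(\phi_{t\pm\eta})-G(\phi_t)+C\eta^2\le M(t\pm\eta)-M(t)+(C+1)\eta^2.$$

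As $\eta\to0$, it follows that $G(\phi_t'')\to2M'(t)$ and $G(\phi_t)\to M(t)$, uniformly over these $G$.

Put $\delta=\eta^2/8$ and choose $\psi\ge0$ in $C_c^\infty$ with $\|\psi-\phi_t\|_{C^2}\le\delta$. Every admissible $\nu$ then has $\|\nu-\phi_t\|_{C^2}\le\eta^2/4$. Once $\eta$ is small enough, $\mathcal N\subset\mathcal G$ up to a null set.

Outside $\mathcal N$ we have $G(\nu)\le M(t)-3\eta^2/4$. On the set $\{G(\phi_t)\ge M(t)-\eta^2/4\}$, which has positive $H$-measure, we have $G(\nu)\ge M(t)-\eta^2/2$. Comparing $K$th powers proves the claim. $\square$

## 6 The barrier for exchangeable priors

*Proof of Theorem 2.* Keep $\varepsilon=K/n$. The assumptions give $K\to\infty$, $\varepsilon\log K\to0$ and $\liminf\sqrt K\varepsilon^2>0$. All statements below are for sufficiently large $K$.

*Step 1: the choice of tilt.* Take $\psi$ from Lemma 8, with support in $[-R_0,R_0]$. Set

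$$\Lambda=2\log K,\qquad\chi(x)=\frac{\Lambda}{\pi\cosh\Lambda x},\qquad\nu_u(x)=(\psi*\chi)(x+u).$$

The kernel $\chi$ is a probability density with $|\chi'|\le\Lambda\chi$ and $|\chi''|\le\Lambda^2\chi$. Each $\nu_u$ is positive, and $\|\nu_u^{(i)}\|_\infty\le\|\psi^{(i)}\|_\infty$ for all $i$. Moreover, $\|\nu_u-\psi\|_{C^2}\le C(u+1/\Lambda)$ for $u\ge0$. Hence Lemma 8 applies for all $u\in[0,u_0]$, with a fixed $u_0\in(0,1]$. For these $u$,

$$|\nu_u'|\le\Lambda\nu_u,\qquad|\nu_u''|\le\Lambda^2\nu_u,\qquad\sup_{|x|\ge R_0+2}\nu_u(x)\le CK^{-2}. \tag{13}$$

Write $\mathbb E_u$ for expectation under $H^{\nu_u}$. Differentiating $\log\int G(\nu_u)^KH(dG)$ twice gives

$$\frac d{du}\mathbb E_uA=K\operatorname{Var}_uA+\mathbb E_u(B-A^2).$$

On $\mathcal G$, both $A^2$ and $|B|$ are bounded by a constant. On its complement, which has exponentially small probability, they are at most $\Lambda^2$. Integration over $[0,u_0]$ thus yields $K\int_0^{u_0}\operatorname{Var}_uA\,du\le C$.

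Choose $u$ with $\operatorname{Var}_uA\le C/K$, and put $\nu=\nu_u$ and $\bar A=\mathbb E_uA$. Since $K\varepsilon^2\to\infty$, the set

$$\mathcal G'=\mathcal G\cap\{|A-\bar A|\le b\varepsilon/40\}$$

has $H^\nu$-probability tending to one.

*Step 2: the choice of intensity.* If $\bar A\le3b\varepsilon/4$, take $n'=n$ and $s=-1$. On $\mathcal G'$ we then have

$$A+\varepsilon B\le\big(\tfrac34+\tfrac1{40}-\tfrac9{10}\big)b\varepsilon=-b\varepsilon/8.$$

Otherwise take $n'=2n$ and $s=1$. On $\mathcal G'$ we then have

$$A+\tfrac12\varepsilon B\ge\big(\tfrac34-\tfrac1{40}-\tfrac{11}{20}\big)b\varepsilon\ge b\varepsilon/8.$$

From now on $k,w,Y_j,T,\Pi_m$ and $D$ are formed with $\varepsilon'=K/n'$. By (13) and $\varepsilon\Lambda\to0$,

$$\nu/2\le w\le2\nu,\qquad|w'|\le2\Lambda\nu. \tag{14}$$

Lemma 7 therefore applies. With $d=b\varepsilon^2/20$, it gives, for all $G\in\mathcal G'$,

$$s\,\mathbb E^\nu(Y_j-1\mid G)\ge d,\qquad\operatorname{Var}^\nu(Y_j\mid G)\le C. \tag{15}$$

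*Step 3: failure under the tilted law.* Put $X=s(T-K)/\sqrt K$. Given $G\in\mathcal G'$, it has variance at most $C$ and mean $x_G\ge\sqrt Kd\ge x_*$, for some constant $x_*>0$.

Let $f$ be the projection of $\mathbb R$ onto $[-L,L]$. It is nondecreasing, and $|f(x)-x|\le x^2/L$. For a sufficiently large fixed $L$,

$$\mathbb E^\nu\big(f(X)\mid G\big)\ge\mathbb E^\nu\big(f(X-x_G+x_*)\mid G\big)\ge x_*-\frac{C+x_*^2}L\ge\frac{x_*}2.$$

Under the reference law the mean of $f(X)$ tends to zero. By Lemma 7(i), $\mathbb E^\nu f(X)$ is an average of posterior means of $f(X)$. Consequently

$$\liminf\mathbb E^\nu D(m)\ge x_*/(4L). \tag{16}$$

If $\sqrt Kd\to\infty$, put $\xi(m)=\Pi_m\{s(T-K)\ge Kd/2\}$. Chebyshev's inequality, applied under $\mathbb P^\nu(\cdot\mid G)$ and under the reference law, gives

$$\mathbb E^\nu\xi(m)\to1,\qquad D(m)\ge\xi(m)-\frac4{Kd^2}. \tag{17}$$

Let $R\ge R_0+2$. For $G\in\mathcal G'$, Lemma 7(iii), (13) and (14) show that $\mathbb P^\nu(|m_j|>R\mid G)\le CK^{-2}$. Hence $m\in[-R,R]^K$ with probability tending to one. The posterior normalizer is positive $\mathbb P^\nu$-almost surely. Part (a) now follows from (16) and (17).

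*Step 4: realizing the tilted data by bounded truths.* Suppose the prior is nondegenerate. For $G\in\mathcal G'$,

$$c_0\le G(\nu)\le\|\psi\|_\infty\,G([-R_0-2,R_0+2])+CK^{-2}.$$

We may thus fix $R\ge R_0+2$, depending only on $H$, such that $G([-R,R])\ge1/R$ on $\mathcal G'$. Almost every such $G$ has a density between $1/C_{R+1}$ and $C_{R+1}$ on $[-R-1,R+1]$. On $[-R,R]$ this gives

$$p_G\le C_{R+1}+e^{-1/\varepsilon'}/\varepsilon'\le C_{R+1}+1.$$

By (12) and (14), the density of $\Xi_G$ on $[-R,R]$ is at least

$$\frac{\nu}{G(\nu)}\Big(\frac1{2C_{R+1}}-2\varepsilon\Lambda\,(C_{R+1}+1)\Big)>0.$$

Outside $[-R,R]$, the total variation of $\Xi_G$ is at most $CK^{-2}$, by (13) and (14). Its normalized restriction $\tilde\Xi_G$ to $[-R,R]$ is therefore a probability measure within $CK^{-2}$ of $\Xi_G$ in total variation norm.

Draw $G$ from $H^\nu(\cdot\mid\mathcal G')$, draw independent true heights $a_j^0$ from $\tilde\Xi_G$, and run the experiment at intensity $n'$. Given $G$, the minima are independent with density $\tilde\Xi_G*k$. By Lemma 7(iii), the law of $m$ is within $C/K+o(1)$ of its law under $\mathbb P^\nu$. For any statistic $\zeta$ with values in $[0,1]$, it follows that

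$$\sup_{\|a^0\|_\infty\le R}\mathbb E_{a^0}\zeta(m)\ge\mathbb E^\nu\zeta(m)-o(1).$$

Taking $\zeta=D$ and using (16) proves the first claim of (b).

If $K/n^{4/5}\to\infty$, take $\zeta=\xi$. By (17) there are truths with $\mathbb E_{a^0}\xi\to1$, and hence $\mathbb E_{a^0}D\to1$. Under these truths $|T_0-K|\le Kd/4$ with probability tending to one. Together with $s(T-K)\ge Kd/2$, this implies

$$s(\theta_0-\theta)=\frac{s(T-T_0)}{n'}\ge\frac{Kd}{4n'}\ge\frac{\varepsilon d}8.$$

This is (3) with $c=b/160$. Asymptotically all posterior mass lies strictly on one side of $\theta_0$, so the equal-tailed intervals miss it. $\square$

The same argument shows that dependence is necessary in Theorem 1. The failure at $n^{2/3}$, established in [1] for a Laplace prior, occurs for every i.i.d. prior with a positive continuous density.

**Proposition 9.** *If $H$ is a point mass, Theorem 2 holds with $n'=n$, with $n^{2/3}$ in place of $n^{4/5}$, and with $(K/n)^2$ in place of $(K/n)^3$.*

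*Proof.* Let $H=\delta_G$. There is a nonnegative $\psi\in C_c^\infty$ with $G(\psi')\ne0$. Otherwise each function $u\mapsto G(\psi(\cdot+u))$ would be constant, hence zero, forcing $G=0$. Since $\psi'$ vanishes wherever $\psi$ does, we also have $G(\psi)>0$.

Take $\nu=\psi*\chi$ and $\mathcal G'=\{G\}$. Then (13) and (14) hold, $G(\nu)$ is bounded below, and $A$ has a nonzero limit. Lemma 7(ii) gives (15) with $d$ a positive constant times $\varepsilon$. Steps 3 and 4 use only these facts and $\liminf\sqrt Kd>0$, which now means $\liminf K/n^{2/3}>0$. $\square$

## 7 An exact many-bin identity

For one bin, only the flat prior makes the posterior mean equal to $\tilde\theta$ for all data [1, Proposition 6]. With several bins, this rigidity requires two intensities. Put

$$\mathcal E_\varepsilon=\Big\{\lambda\in(-1/\varepsilon,\infty)^K:\ \sum_j\frac1{1+\varepsilon\lambda_j}=K\Big\}.$$

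This set is $\{0\}$ for $K=1$ and a hypersurface for $K\ge2$.

**Proposition 10.** *Let $\Pi$ be a possibly improper prior on $\mathbb R^K$ whose normalizer $Z(m)=\int\prod_jk(m_j-a_j)\,\Pi(da)$ is finite and positive for every $m$. The posterior mean of $\theta$ equals $\hat\theta-K/n$ for every $m$ if and only if $\Pi$ has a density $\int e^{\lambda\cdot a}\,\Gamma(d\lambda)$, with $\Gamma$ a positive measure on $\mathcal E_\varepsilon$. If the hypothesis and the identity hold at two distinct intensities, then $\Pi$ is a multiple of Lebesgue measure.*

*Proof.* We use Deny's theorem [9] in the following form. Let $\omega$ be a probability measure whose support generates $\mathbb R^K$ as a closed group. Then every nonnegative locally integrable solution of $Z=\omega*Z$ is, almost everywhere, a positive mixture of the exponentials $e^{\lambda\cdot m}$ with $\int e^{-\lambda\cdot y}\omega(dy)=1$.

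Let $\omega$ be the law of a step with density $k$ along a uniformly chosen coordinate axis. Its admissible exponents form exactly $\mathcal E_\varepsilon$. Since $(k*k)(y)=yk(y)/\varepsilon$,

$$Z(m)\int T\,d\Pi_m=K\,(\omega*Z)(m).$$

The required identity is therefore $Z=\omega*Z$. The prior density $e^{\lambda\cdot a}$ has normalizer $e^{\lambda\cdot m}/\prod_j(1+\varepsilon\lambda_j)$, which proves sufficiency.

Conversely, $\varepsilon^Ke^{\sum_jm_j/\varepsilon}Z(m)$ is the distribution function of $e^{\sum_ja_j/\varepsilon}\Pi(da)$. So $Z$ is locally bounded, and its values almost everywhere determine $\Pi$. Deny's theorem gives $Z=\int e^{\lambda\cdot m}\Gamma_0(d\lambda)$ almost everywhere, with $\Gamma_0$ on $\mathcal E_\varepsilon$. Hence $\Pi$ has the stated form, with $\Gamma(d\lambda)=\prod_j(1+\varepsilon\lambda_j)\,\Gamma_0(d\lambda)$.

This density is convex and finite almost everywhere, hence finite everywhere. By uniqueness of Laplace transforms it determines $\Gamma$. If the identity holds for $\varepsilon_1<\varepsilon_2$, then $\Gamma$ is carried by $\mathcal E_{\varepsilon_1}\cap\mathcal E_{\varepsilon_2}$. For a nonzero $\lambda$ in this intersection, the strictly convex function $x\mapsto\sum_j(1+x\lambda_j)^{-1}$ would equal $K$ at the three points $0,\varepsilon_1,\varepsilon_2$. This is impossible, so $\Gamma$ is carried by $\{0\}$. $\square$

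All results above concern the integral on known, equal bins. For degenerate priors, such as the Dirichlet process itself or normal hierarchies with arbitrarily small variance, Theorem 2 gives failure at bounded data only. We have not proved that every such prior also fails under a bounded truth.
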